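\documentclass[a4paper,10pt]{article}
\usepackage[margin=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lev}{\mathcal{L}}
\newcommand{\Solve}{\textnormal{\textsc{Solve}}}
\newcommand{\Whiten}{\textnormal{\textsc{Whiten}}}

\title{Solving Arbitrarily Ill-Conditioned Convex Quadratic Programs\\
with a Fixed-Precision Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
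\maketitle

\paragraph{Abstract}
Iterative refinement obtains accurate solutions of quadratic programs (QPs)
from repeated calls to a floating-point solver. Its convergence theory asks the
solver to reduce the residuals of a problem that it sees only after rounding.
No solver of fixed precision can do this for all inputs.

We remove this hypothesis for convex QPs. Our solver receives only short numbers
in $[-1,1]$ and works to an absolute tolerance $\epsilon$, which must lie below an
inverse polynomial in the dimension $N$.
First, we show that one solver call, two floating-point factorizations and a
constant number of exact dense matrix products reduce a bound on the KKT
residuals by the factor $O(N^4\epsilon\log^3(1/\epsilon))$. This holds for every
solvable convex QP, regardless of conditioning, rank and degeneracy, given a bound
on the norm of a solution. The method extends to feasible semidefinite programs
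with bounded variables.
Second, we solve rational convex QPs exactly, or certify infeasibility or
unboundedness, without ever raising the precision of the solver.
Third, we show that a deterministic refinement scheme needs $\Omega(N)$ exact
matrix--vector products in the worst case to get substantially below the working
precision.

\section{Introduction}

Most solvers for quadratic programs compute in floating-point arithmetic.
Iterative refinement uses such a solver to get far beyond its own accuracy. The
residuals of the current solution are evaluated exactly and magnified, and the
solver is asked for a correction. Gleixner, Steffy and Wolter~\cite{GSW}
developed this for linear programs (LPs), and Weber, Sager and
Gleixner~\cite{WSG} for QPs. Gleixner and Steffy~\cite{GS} showed that it yields
exact LP solutions in oracle-polynomial time.

These results share one hypothesis~\cite[Assumption~5]{WSG}. The solver is given
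a rounded problem, but its answer must have residuals at most $\epsilon<1$ in the
unrounded problem. For ill-conditioned data this is impossible, as
Example~\ref{ex} shows. Eifler, Nicolas-Thouvenin and Gleixner~\cite{ENG} point
out that iterative refinement therefore has no convergence guarantee of its own,
even for LPs. They obtain one by raising the precision of the solver when it
fails. Dadush, Natura and V\'egh~\cite{DNV} also compute exact LP solutions from
approximate ones, but the accuracy they request depends on a condition number of
the constraint matrix. The refinement methods for semidefinite programs
in~\cite{MAST} again measure the accuracy of the solver in the unrounded problem.

We show that a solver whose precision depends only on the dimension suffices
for all convex QPs, and that nearly all of its digits can be used in every call.
Let $N$ be proportional to the number of variables and constraints. Suppose that
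the solver reaches an absolute tolerance $\epsilon$ on problems whose
coefficients are short numbers in $[-1,1]$ and whose variables lie in $[-1,1]$.
Our algorithm then has a rate
\begin{equation}\label{eq:rate}
 \theta=O\bigl(N^4\epsilon\log^3(1/\epsilon)\bigr)
\end{equation}
per solver call, provided that $\epsilon$ is small enough to make
$\theta\le1/2$. If the QP has a KKT pair of norm at most a given $R$, then all
residuals after $k$ calls are at most $\mu\theta^k$. The constant $\mu$ is
polynomial in $N$, $R$ and the largest coefficient (Theorem~\ref{th:qp}). No
condition number, rank assumption, Slater point or strict complementarity is
involved. Thus the ideal rate $\epsilon$ of the feasibility residuals
in~\cite{WSG} is attained, up to the factor displayed in~\eqref{eq:rate}, by a
solver that exists.

The algorithm changes variables between calls, a direction suggested in the
conclusion of~\cite{WSG}. It is inspired by Rump's method~\cite{Rump} for
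inverting extremely ill-conditioned matrices, which alternates floating-point
inversions with accurate matrix products. We use its symmetric form with a
diagonal shift, due to Ogita and Oishi~\cite{OO}. Inequalities add a difficulty.
The right change of variables depends on the shape of the set of nearly optimal
points, and a nearly optimal point returned by a black box does not reveal this
shape. We add soft copies of the constraints so that \emph{every} acceptable
answer reveals it.

These copies form a piecewise linear substitute for the logarithmic barrier, and
our invariant is closely related to the max central path of Allamigeon et
al.~\cite{ADLNV}. Path-following methods~\cite{KMY} solve convex QPs in polynomial
time without any oracle, but their analysis allows $O(\sqrt N)$ linear systems per
bit of accuracy, and these systems can be as ill-conditioned as the data.
Rescaling algorithms for conic feasibility~\cite{Chu,PS} and the simplex algorithm
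of Kelner and Spielman~\cite{KS} alternate a particular low-accuracy method with
changes of variables. Their bounds allow a number of such changes per bit that
grows with the dimension. Here the solver is arbitrary, and one change of
variables gains $\log_2(1/\theta)$ bits.

The guarantee has a price. The refined problems are dense and change from call to
call, so sparsity and hotstarts are lost. Moreover, the constant
in~\eqref{eq:rate} is too large to certify IEEE double precision. We report no
experiments.

Section~\ref{sec:refine} defines the refined problem and proves the property on
which the method rests. Section~\ref{sec:alg} gives the algorithm, its rate of
convergence and exact solutions. Section~\ref{sec:impl} implements the solver,
both in short arithmetic and by a parametric active-set method. The latter solves
every convex QP with polynomially many active-set changes in expectation.
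Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:concl}
concludes.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the
Frobenius norm, $\preceq$ for the semidefinite order and $X_+$ for the positive
part of a symmetric matrix. The least integer power of two that is at least $a$ is
$\lceil a\rceil_2$.

\section{Refinement and Transformation of Quadratic Programs}\label{sec:refine}

\begin{definition}[Convex QP]
For a symmetric positive semidefinite $Q\in\mathbb{Q}^{n\times n}$, a matrix
$A\in\mathbb{Q}^{m\times n}$ and rational vectors $b,c,l$, consider
\begin{equation}\label{P}\tag{$P$}
 \min\ \tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge l .
\end{equation}
Put $s=Qx+c-A^Ty$. Then $(x,y)$ is a KKT pair if $Ax=b$, $x\ge l$, $s\ge0$ and
$s^T(x-l)=0$.
\end{definition}

The following example shows what rounding destroys and how a change of variables
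recovers it.

\begin{example}[Scaling and transformation]\label{ex}
Let $Q=0$, $c=0$, $l=-\one$ and
\[
 A=\begin{pmatrix}1&1\\1&1+\delta\end{pmatrix},\qquad
 b=\frac{|\delta|}{4}\begin{pmatrix}1\\-1\end{pmatrix},\qquad
 T=\begin{pmatrix}1&-1/|\delta|\\0&1/|\delta|\end{pmatrix},
\]
where $\delta\ne0$ is so small that $1\pm\delta$ is rounded to $1$. The problem is
feasible. At $x=0$ the magnified residual is $(1,-1)^T$. Every correction $\bar x$
with $\|A\bar x-(1,-1)^T\|_\infty<1$ has $\delta\bar x_2<0$. But the rounded
problems for $\delta$ and $-\delta$ coincide, so any answer fails for one of them.
If we substitute $x=Tw$ \emph{before} rounding, the matrix becomes
$AT=\left(\begin{smallmatrix}1&0\\1&\operatorname{sign}\delta\end{smallmatrix}\right)$
and the difficulty disappears.
\end{example}

Changes of variables are easiest to describe in inequality form. We therefore work
with
\begin{equation}\label{S}\tag{$S$}
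 \min\ f(w)=\tfrac12w^THw+g^Tw\quad\text{s.t.}\quad
 S(w)=S_0+\textstyle\sum_i w_iS_i\succeq0 .
\end{equation}
Here $H\succeq0$, and the $S_i$ are symmetric with a common block-diagonal
pattern. If they are diagonal, then \eqref{S} is a convex QP, and so are all
problems derived from it below. Larger blocks cover semidefinite programs. Let
$N\ge2$ bound both the number of variables and the order of the matrices. Let
$f^*$ be the optimal value, and put
\[
 \Lev(\lambda)=\{w: S(w)\succeq0,\ f(w)\le f^*+\lambda\}.
\]

The solver tolerance $\epsilon$ is a power of two. Choose a power of two
$\rho\ge2$ and an integer $r$ with $\rho^r\ge1/\epsilon$, and set
\begin{equation}\label{eq:par}
\begin{gathered}
 B=\lceil16\rho rN\rceil_2,\qquad
 \theta=\lceil2^{12}NB^3\epsilon\rceil_2,\qquad
 W=\lceil3B\sqrt N\rceil_2,\\
 \alpha=\frac{8\rho\theta}{B},\qquad \eta=\frac{\theta}{5B},\qquad
 t_j=4B\rho^{\,j-r}\quad(j=0,\dots,r).
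\end{gathered}
\end{equation}
\emph{We assume throughout that $\theta\le1/2$.} The definitions give
\begin{equation}\label{eq:facts}
 \alpha Nr\le\theta/2,\qquad t_0\le\theta/(4B),\qquad t_r=4B\le W .
\end{equation}
The default is $\rho=2$ and $r=\log_2(1/\epsilon)$. Then
$\theta<2^{31}N^4r^3\epsilon$, which is~\eqref{eq:rate}. One can also fix $r\ge4$
and take $\rho=\lceil\epsilon^{-1/r}\rceil_2$. The refined problems are then
larger than \eqref{S} only by a constant factor, and
$\theta<2^{31}N^4r^3\epsilon^{1-3/r}$.

\begin{definition}[Normalized problem]
Problem \eqref{S} is normalized if
\begin{itemize}
\item[\textup{(N1)}] $\frac12I\preceq S_0\preceq2I$;
\item[\textup{(N2)}] $\frac12\|w\|^2\le w^THw+\|S(w)-S_0\|_F^2\le2\|w\|^2$ for all $w$;
\item[\textup{(N3)}] $f^*\ge-1$, and $S(w)\preceq BS_0$ for all $w\in\Lev(1)$.
\end{itemize}
\end{definition}

The origin plays the role of the current iterate. Condition (N3) says that it is
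nearly optimal and that no nearly optimal point has much larger slacks.

\begin{lemma}[Bounded data and solutions]\label{le:bound}
A normalized problem has $\|H\|\le2$, $\|S_i\|\le2$ and $\|g\|\le5$. Every
$w\in\Lev(1)$ has $\|w\|\le W$. In particular, $f^*$ is attained.
\end{lemma}
\begin{proof}
The first two bounds follow from (N1) and (N2). These conditions also show that
every $w$ with $\|w\|\le1/4$ is feasible. If $g\ne0$, the point $w=-g/(4\|g\|)$
gives $-1\le f(w)\le1/16-\|g\|/4$, so $\|g\|\le5$.

Let $w\in\Lev(1)$. Since $0\in\Lev(1)$ as well,
\[
 f^*\le f(w/2)=\tfrac12f(w)+\tfrac12f(0)-\tfrac18w^THw\le f^*+1-\tfrac18w^THw .
\]
Hence $w^THw\le8$. Also $-2I\preceq S(w)-S_0\preceq2BI$. By (N2),
$\|w\|^2\le16+8B^2N\le W^2$.
\end{proof}

\begin{definition}[Refined problem]
For a normalized problem \eqref{S}, the refined problem is
\begin{equation}\label{R}\tag{$S^\theta$}
\begin{array}{rl}
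 \min & f(w)+\alpha\sum_{j=1}^r\tr Y_j\\[2pt]
 \text{s.t.} & S(w)\succeq0,\qquad S(w)+t_jY_j\succeq t_jI,\qquad
 Y_j\succeq0\qquad(j=1,\dots,r).
\end{array}
\end{equation}
The $Y_j$ are symmetric with the block pattern of $S$. The variables are confined
to the box in which $\|w\|_\infty\le W$ and all entries of the $Y_j$ lie in
$[-1,1]$.

A point of this box is $\eta$-accurate if each matrix inequality holds after
$\eta I$ is added to its left side, and if its objective value exceeds the optimum
by at most $\eta$.
\end{definition}

For a QP, each constraint receives $r$ soft copies, which ask its slack to reach
the levels $t_1,\dots,t_r$. The next theorem shows that any accurate answer
satisfies (N3) on a scale that is smaller by the factor $\theta$.

\begin{theorem}[Refinement]\label{th:refine}
Let \eqref{S} be normalized, and let $(\bar w,\bar Y_1,\dots,\bar Y_r)$ be
$\eta$-accurate for \eqref{R}. Then
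\begin{enumerate}
\item $f(\bar w)\le f^*+\theta$;
\item $\frac{\theta}{2B}I\preceq S(\bar w)\preceq2BI$;
\item $S(w)\preceq B\,S(\bar w)$ for all $w\in\Lev(\theta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\varphi(u)=\sum_{j=1}^r(1-u/t_j)_+$. For $U\succeq0$ let $\Phi(U)$ be the sum
of $\varphi$ over the eigenvalues of $U$. Then $0\le\Phi\le Nr$. Since the ordered
eigenvalues are monotone in the semidefinite order, $\Phi$ is nonincreasing.

Let $0\le u<t_r$. The smallest of $t_1,\dots,t_r$ that exceeds $u$ is at most
$\rho(u+t_0)$. So the right derivative of $\varphi$ at $u$ is at most
$-1/(\rho(u+t_0))$. Integrating between corresponding eigenvalues gives
\begin{equation}\label{eq:logdet}
 \Phi(U)-\Phi(V)\ge\frac1\rho\ln\frac{\det(V+t_0I)}{\det(U+t_0I)}
 \qquad\text{if }0\preceq U\preceq V\preceq4BI .
\end{equation}
For $\gamma\ge1$ and $u\ge0$ we have $(1-u/\gamma)_+\le(1-u)_++\gamma-1$. Hence
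\begin{equation}\label{eq:shrink}
 \Phi(V/\gamma)\le\Phi(V)+(\gamma-1)Nr .
\end{equation}

\emph{The objective value.}
Let $U=S(\bar w)+\eta I\succeq0$. Accuracy gives $\bar Y_j\succeq I-U/t_j$ and
$\bar Y_j\succeq-\eta I$. Taking traces in an eigenbasis of $U$, we get
$\sum_j\tr\bar Y_j\ge\Phi(U)-Nr\eta$. By Lemma~\ref{le:bound}, each $v\in\Lev(1)$
together with $Y_j=(I-S(v)/t_j)_+$ is feasible for \eqref{R}. Therefore
\begin{equation}\label{eq:compare}
 f(\bar w)+\alpha\Phi(U)\le f(v)+\alpha\Phi(S(v))+2\eta
 \qquad\text{for all }v\in\Lev(1).
\end{equation}
For a minimizer $v=w^*$ this gives $f(\bar w)\le f^*+\theta/2+2\eta$, which proves
the first claim.

\emph{The slacks.}
Let $w\in\Lev(\theta)$ and put
\[
 \tau=2/B,\qquad\gamma=1+\tau+2\eta\le2,\qquad
 v=(\bar w+\tau w)/\gamma,\qquad V=U+\tau S(w).
\]
The point $v$ is a convex combination of $\bar w$, $w$ and $0$, with weights
proportional to $1$, $\tau$ and $2\eta$. As $2\eta S_0\succeq\eta I$, we have
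$S(v)\succeq V/\gamma\succeq0$. So $v$ is feasible, and convexity gives
$v\in\Lev(1)$ and
\[
 f(v)-f^*\le\gamma\,(f(v)-f^*)\le f(\bar w)-f^*+\tau\theta+2\eta .
\]
Insert this in \eqref{eq:compare}, and use \eqref{eq:shrink}, \eqref{eq:facts} and
$\eta=\tau\theta/10$. The result is
\[
 \alpha\bigl(\Phi(U)-\Phi(V)\bigr)
 \le\tau\theta+4\eta+(\tau+2\eta)\frac\theta2\le2\tau\theta=\frac{\alpha}{2\rho}.
\]
By (N1) and (N3), $V\preceq\gamma S(v)\preceq4BI$. So \eqref{eq:logdet} applies and
shows that
\[
 (U+t_0I)^{-1/2}(V+t_0I)(U+t_0I)^{-1/2}
\]
has determinant at most $e^{1/2}<2$. All its eigenvalues are at least $1$, so each
is below $2$. This means that
\begin{equation}\label{eq:key}
 \frac2B\,S(w)\preceq S(\bar w)+(\eta+t_0)I\qquad\text{for all }w\in\Lev(\theta).
\end{equation}

The point $w=(1-\theta)w^*$ lies in $\Lev(\theta)$ and has
$S(w)\succeq\theta S_0\succeq\frac\theta2I$. Since $\eta+t_0\le\theta/(2B)$,
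inequality \eqref{eq:key} at this point gives
$S(\bar w)\succeq\frac{\theta}{2B}I$. Thus $\bar w\in\Lev(1)$, and (N1) and (N3)
complete the second claim. The right side of \eqref{eq:key} is now at most
$2S(\bar w)$, which proves the third.
\end{proof}

\section{Iterative Refinement in Fixed Precision}\label{sec:alg}

Algorithm~\ref{alg} applies Theorem~\ref{th:refine} repeatedly and restores (N1)
and (N2) in between. It uses two fixed-precision routines. \Solve{} returns an
$\eta$-accurate point. \Whiten$(X)$ returns a matrix $K$ with
$\frac12I\preceq K^TXK\preceq2I$.

\begin{algorithm}[h]
\caption{Refinement with variable transformations}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a normalized problem $(f,S)$, an iteration limit $k_{\max}$
\State \textbf{Initialization:} $z_0\gets0$, $T_0\gets I$
\For{$k\gets0,1,\dots,k_{\max}-1$}
\State $\bar w\gets$ the $w$-part of \Solve\eqref{R}
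\State $E\gets\Whiten(S(\bar w))$, computed block by block
\State $\Gamma\gets$ the matrix of the form $v\mapsto v^THv/\theta+\|E^T(S(v)-S_0)E\|_F^2$
\State $K_1\gets\Whiten(\Gamma+I/\theta)$, \ $K_2\gets\Whiten(K_1^T\Gamma K_1)$, \ $K\gets K_1K_2$
\State $f(v)\gets\bigl(f(\bar w+Kv)-f(\bar w)\bigr)/\theta$, \ $S(v)\gets E^TS(\bar w+Kv)E$
\State $z_{k+1}\gets z_k+T_k\bar w$, \ $T_{k+1}\gets T_kK$
\EndFor
\State \textbf{Return:} $z_{k_{\max}}$
\end{algorithmic}
\end{algorithm}

Line~4 is the only call to the optimization solver. Line~5 scales the constraints.
For a QP, $E$ is diagonal and its entries can be taken to be powers of two.
Lines~6--7 find the change of variables. Line~8 applies it to the data, and Line~9
records the iterate in the coordinates of the input. All operations outside the two
routines are exact. For a QP they amount to a constant number of matrix products
per iteration. No linear system is solved in extended precision.

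Put $M=2rN^2$, which exceeds the number of scalar variables of \eqref{R}, and put
$p=\lceil\log_2(M^2/\epsilon)\rceil$. Since $\theta\le1/2$, we have
$p=O(\log(1/\epsilon))$. A number is \emph{short} if it is a multiple of $2^{-p}$
in $[-1,1]$.

\begin{assumption}[Fixed-precision oracle]\label{as}
Two routines are available. Both return binary fractions with $O(p)$ bits.
\begin{itemize}
\item[\textup{(a)}] The solver receives a feasible convex problem of the form
\eqref{S}, with short coefficients and the additional bounds $\|\xi\|_\infty\le1$
on its variables. It returns a point $\xi$ within these bounds such that
$S(\xi)\succeq-\epsilon I$ and $f(\xi)\le\opt+\epsilon$.
\item[\textup{(b)}] The factorization routine receives a short symmetric matrix
with $\epsilon I\preceq X\preceq I$. It returns $K$ with $\|K^TXK-I\|\le1/4$.
\end{itemize}
Only the dimensions and block patterns that occur in Algorithm~\ref{alg} are
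required. In particular, a QP solver suffices for QPs.
\end{assumption}

The assumption refers only to the numbers that the routines actually receive.
Proposition~\ref{pr:exists} shows that it can be met in $O(p)$-bit arithmetic.

\begin{lemma}[Rounding]\label{le:round}
Under Assumption~\ref{as}, one solver call implements \Solve{} for every
normalized problem. One factorization implements $\Whiten(X)$ whenever $X$ has
order at most $N$ and its spectrum lies in a known interval $[\lambda,\chi\lambda]$
with $\lambda>0$ and $\chi\le1/(64\epsilon)$.
\end{lemma}
\begin{proof}
In \eqref{R}, use $w/W$ and the entries of the $Y_j$ as variables. Divide the
objective by $4W^2$ and the constraints by $4W$. By Lemma~\ref{le:bound} and
\eqref{eq:facts}, all coefficients now lie in $[-\frac12,\frac12]$. Round them to
the nearest short numbers. If the Hessian was not zero, add $M2^{-p}I$ to it, which
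restores convexity.

On the unit box the objective has changed by at most $M^22^{-p}\le\epsilon$. Each
constraint has changed by at most $NM2^{-p-1}\le\epsilon/2$ in norm. Relax each
constraint by $\epsilon I$, so that all feasible points stay feasible, and call the
solver. In the problem before rounding, its answer violates the constraints and
exceeds the optimum by at most $3\epsilon$. After undoing the divisions, both errors
are at most
\[
 12W^2\epsilon\le432B^2N\epsilon\le\eta .
\]

For \Whiten, multiply $X$ by a power of four so that $\chi\lambda$ lies in
$(\frac18,\frac12]$. Then $\lambda\ge8\epsilon$. Rounding changes $X$ by at most
$\epsilon/2$ in norm, so the rounded matrix $\tilde X$ satisfies
$\frac{15}{16}X\preceq\tilde X\preceq\frac{17}{16}X$. Routine (b) applies to
$\tilde X$ and gives $\frac{12}{17}I\preceq K^TXK\preceq\frac43I$. Multiplying $K$
by a power of two undoes the scaling.
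\end{proof}

\begin{lemma}[Invariant and convergence]\label{le:conv}
Under Assumption~\ref{as}, every problem produced in Line~8 is normalized. The
iterate $z_k$ is feasible for the input problem, and its objective value exceeds the
optimum by at most $\theta^k$.
\end{lemma}
\begin{proof}
Suppose that the current problem is normalized. By Lemma~\ref{le:round},
Theorem~\ref{th:refine} applies to $\bar w$. Put $\kappa=32B^2/\theta$. By
\eqref{eq:par}, $8\kappa\le1/(64\epsilon)$. So \Whiten{} works for every ratio
$\chi\le8\kappa$.

The spectrum of $S(\bar w)$ lies in $[\theta/(2B),2B]$, so Line~5 succeeds. This
gives (N1) for the new problem. It also places the squared singular values of $E$ in
$[1/(4B),4B/\theta]$. Comparing the form in Line~6 with the form in (N2), we obtain
\[
 \frac1{32B^2}I\preceq\Gamma\preceq\frac{32B^2}{\theta^2}I,
 \qquad\text{that is,}\qquad
 \frac1{\kappa\theta}I\preceq\Gamma\preceq\frac\kappa\theta I .
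\]
The spectrum of $\Gamma+I/\theta$ lies in $[1/\theta,(1+\kappa)/\theta]$, so $K_1$
is found. Since $\Gamma\preceq\Gamma+I/\theta\preceq(1+\kappa)\Gamma$, the spectrum
of $K_1^T\Gamma K_1$ lies in $[1/(2+2\kappa),2]$. So $K_2$ is found as well, and
$\frac12I\preceq K^T\Gamma K\preceq2I$. This is (N2).

The matrices $E$ and $K$ are invertible. Under $w=\bar w+Kv$, the new set $\Lev(1)$
corresponds to the old set $\Lev(\theta)$. Hence the first and third claims of
Theorem~\ref{th:refine} give (N3).

Finally, let $(f,S)$ denote the input. After $k$ iterations the objective is
$(f(z_k+T_kv)-f(z_k))/\theta^k$, and the slack matrix is congruent to
$S(z_k+T_kv)$. Conditions (N1) and (N3) now give the claims about $z_k$.
\end{proof}

In each iteration the stored data are multiplied by binary fractions with $O(p)$
bits. Their length therefore grows by $O(p)$ bits per iteration.

We still need a normalized problem to start from. Let $f_0$ be a convex quadratic
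function and $F$ an affine symmetric matrix function, both defined on a box. After
a shift and a diagonal scaling, the box is $\|u\|_\infty\le1$. Let $\Lambda$ be the
least power of two that is at least $1$ and at least twice the sum of the absolute
values of all coefficients of $F$. For a penalty $\Omega>0$, consider
\begin{equation}\label{E}\tag{$E$}
 \min\ f_0(u)+\Omega\nu\quad\text{s.t.}\quad
 F(u)+\nu I\succeq0,\quad\|u\|_\infty\le1,\quad0\le\nu\le2\Lambda .
\end{equation}
Write $\nu=\Lambda(1+\omega)$ and $z=(u,\omega)$. Let $\mu$ be the least power of
two that bounds the sum of the absolute values of the entries of the Hessian and
the gradient of the objective at $z=0$.

\begin{lemma}[Initialization]\label{le:init}
Let $N$ be at least $2\dim z$ plus the order of $F$. Under Assumption~\ref{as}, one
factorization and $k$ iterations of Algorithm~\ref{alg} give a feasible point of
\eqref{E} whose value exceeds the optimum by at most $\mu\theta^k$.
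\end{lemma}
\begin{proof}
Subtract the constant term from the objective and divide by $\mu$. Then $f\ge-1$ on
the cube $\|z\|_\infty\le1$, and $H\preceq I$. Take
\[
 S(z)=\operatorname{diag}\bigl(\one-z,\ \one+z,\ F(u)/\Lambda+(1+\omega)I\bigr).
\]
On the cube we have $\|F(u)\|\le\Lambda/2$. This gives (N1) and
$S(z)\preceq\frac52I\preceq BS_0$, and hence (N3). The form in (N2) lies between
$2\|z\|^2$ and $(3+(\frac12+\sqrt N)^2)\|z\|^2\le4N\|z\|^2$. One call of \Whiten{}
gives a linear substitution that establishes (N2) and preserves (N1) and (N3). Now
apply Lemma~\ref{le:conv}.
\end{proof}

We return to \eqref{P}, for which we take $N=7(n+m+1)$.

\begin{theorem}[Rate of convergence]\label{th:qp}
Let Assumption~\ref{as} hold, with $\theta\le1/2$. Let $R\ge1$ be given, and
suppose that the convex QP \eqref{P} has a KKT pair $(x^*,y^*)$ with
$\|x^*-l\|_\infty\le R$ and $\|y^*\|_\infty\le R$. After $k$ solver calls,
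Algorithm~\ref{alg} yields $x_k\ge l$ and $y_k$ such that, with
$s_k=Qx_k+c-A^Ty_k$,
\begin{gather*}
 \|Ax_k-b\|_\infty\le\mu\theta^k,\qquad s_k\ge-\mu\theta^k\one,\qquad
 |s_k^T(x_k-l)|\le\mu\theta^k,\\
 (x_k-x^*)^TQ(x_k-x^*)\le\mu\theta^k .
\end{gather*}
The number $\mu$ is computed from the input. It is at most $(NRa)^{O(1)}$, where
$a\ge1$ bounds the absolute values of the data.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{le:init} on the box $l\le x\le l+R\one$, $\|y\|_\infty\le R$. Take
$\Omega=2(n+m)R$,
\[
 F=\operatorname{diag}(Ax-b,\ b-Ax,\ s),\qquad f_0=s^T(x-l)+y^T(Ax-b).
\]
The function $f_0$ is convex, because it equals $(x-l)^T(Qx+c)+y^T(Al-b)$. The
bound on $\mu$ is immediate from its definition.

Let $\psi=f_0+\Omega\nu$. At a feasible point of \eqref{E} we have
$s^T(x-l)\ge-nR\nu$ and $|y^T(Ax-b)|\le mR\nu$. Consequently
\begin{equation}\label{eq:merit}
 \psi\ge(n+m)R\nu\ge\nu\ge0,\qquad|s^T(x-l)|\le\psi .
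\end{equation}
The pair $(x^*,y^*)$ with $\nu=0$ has $\psi=0$. So the optimum of \eqref{E} is zero,
and the $k$th iterate has $\psi\le\mu\theta^k$. The first three bounds follow from
\eqref{eq:merit}. For the last one, let $s^*$ be the slack at $(x^*,y^*)$. Then
\begin{align*}
 (x-x^*)^TQ(x-x^*)&=(x-x^*)^T(s-s^*)+(Ax-b)^T(y-y^*)\\
 &=f_0-s^T(x^*-l)-(s^*)^T(x-l)-(y^*)^T(Ax-b)\\
 &\le f_0+(n+m)R\nu\le\psi .\qedhere
\end{align*}
\end{proof}

The bound $R$ enters the number of calls only through its logarithm. We can
therefore afford the worst-case value for rational data. This also gives the
detection of infeasible and unbounded problems, which~\cite{WSG} leaves for future
work.

\begin{theorem}[Exact solutions]\label{th:exact}
Let Assumption~\ref{as} hold, with $\theta\le1/2$, and let the convex QP \eqref{P}
have encoding length $L$. Then $O(1+L/\log(1/\theta))$ iterations of
Algorithm~\ref{alg} and $O(N^3)$ further rational operations give an exact KKT pair,
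or an exact certificate of infeasibility or unboundedness.
\end{theorem}
\begin{proof}
We use the standard rounding to a vertex, as in~\cite{KMY}. Let $\mathcal K$ be the
set of nonnegative $(u,y^+,y^-,s^+,s^-,e^+,e^-)$ that satisfy, with $x=l+u$ and
$y=y^+-y^-$,
\[
 Ax-b=e^+-e^-,\qquad Qx+c-A^Ty=s^+-s^- .
\]
By Cramer's rule there is an explicit $R=2^{O(L)}\ge N$ such that all nonzero
coordinates of vertices of $\mathcal K$ lie in $[1/R,R]$. Select one of $u_i$ and
$s_i^+$ for each $i$. Let $\ell$ be the sum of the selected variables and of all
entries of $s^-$, $e^+$ and $e^-$. Every zero of $\ell$ on $\mathcal K$ gives a KKT
pair, and every KKT pair arises in this way for some selection. A nonempty zero set
is a face and contains a vertex. So if there is a KKT pair, there is one within the
bound $R$.

Run the method of Theorem~\ref{th:qp} until $\mu\theta^k\le1/(16R^4)$. This takes
the stated number of iterations. If the final value $\psi$ exceeds $1/(16R^4)$, there
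is no KKT pair. Otherwise, split the iterate into positive and negative parts to get
a point of $\mathcal K$. By \eqref{eq:merit}, $u^Ts^+\le\psi+nR\nu\le2\psi$. Select
the smaller of $u_i$ and $s_i^+$ for each $i$. Then
\[
 \ell\le n\sqrt{2\psi}+(n+m)\psi<1/R .
\]
While the columns of the positive variables are dependent, move along a kernel vector,
without increasing $\ell$, until another variable vanishes. With Gaussian elimination
and pivot updates this takes $O(N^3)$ operations. It ends at a vertex with $\ell<1/R$,
and hence with $\ell=0$.

If there is no KKT pair, then \eqref{P} is infeasible or unbounded~\cite{Eaves}. A
second run, with $Q=0$ and $c=0$, finds a feasible point if one exists. If none
exists, Farkas' lemma gives a solution of
\[
 A^Ty+s=0,\qquad s\ge0,\qquad b^Ty+l^Ts=1 .
\]
If one exists, there is a ray $d\ge0$ with $Ad=0$, $Qd=0$ and
$c^Td=-1$~\cite{Eaves}. After splitting free variables, both systems are instances of
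\eqref{P} with zero objective. Their subdeterminants obey bounds of the same order,
and our value of $N$ is large enough for them. A third run finds the certificate.
\end{proof}

The lemmas were proved for arbitrary blocks, so they also apply to semidefinite
programs.

\begin{theorem}[Semidefinite programs]\label{th:sdp}
Let $f_0$ be linear or convex quadratic, and let
$\min\{f_0(x):F(x)\succeq0,\ \|x\|_\infty\le R\}$ be feasible, with $R\ge1$ and
coefficients bounded by $a\ge1$. Let $N$ be as in Lemma~\ref{le:init}, and let
Assumption~\ref{as} hold, with $\theta\le1/2$. For $0<\delta<1$,
\[
 O\left(1+\frac{\log(NRa/\delta)}{\log(1/\theta)}\right)
\]
solver calls give a point $x$ in the box with $F(x)\succeq-\delta I$ and
$f_0(x)\le\opt+\delta$.
\end{theorem}
\begin{proof}
Let $D=(NRa)^{O(1)}\ge1$ bound the variation of $f_0$ on the box. Apply
Lemma~\ref{le:init} with $\Omega=2D/\delta$, so that $\mu\le(NRa/\delta)^{O(1)}$. Once
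$\mu\theta^k\le\delta$, we have $f_0(x)+\Omega\nu\le\opt+\delta$. Hence
$\nu\le(D+\delta)/\Omega\le\delta$.
\end{proof}

\begin{remark}[Nonconvex QPs]
Convexity cannot be dropped. On a bounded polytope, approximate KKT points of a
nonconvex QP with bounded data can be found in time polynomial in $1/\epsilon$ and the
input size~\cite{Ye}. Finding an exact KKT point is CLS-complete, even on a
box~\cite{FGHS}. Unless all problems in CLS are solvable in polynomial time, no
polynomial-time refinement obtains exact KKT points from an approximate KKT oracle
with inverse polynomial tolerance.
\end{remark}

\section{Implementation of the Oracle}\label{sec:impl}

The usual stopping test of a QP solver implies Assumption~\ref{as}(a), up to a factor
of the order of the dimension in the tolerance. Indeed, suppose that $\xi$ lies in the
unit box and comes with nonnegative multipliers, a stationarity residual $e$ and a
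complementarity sum $\sigma$. Then convexity gives $f(\xi)-\opt\le\sigma+2\|e\|_1$.
Neuenhofen and Bellavia~\cite{NB} give an interior-point method for convex QPs whose
floating-point error bounds do not depend on the conditioning of the matrices. For
completeness, here is a slower but elementary construction.

\begin{proposition}[Existence of the oracle]\label{pr:exists}
Assumption~\ref{as} can be met with $(M/\epsilon)^{O(1)}$ operations on numbers with
$O(p)$ bits.
\end{proposition}
\begin{proof}
Let $\mathbf u$ be the unit roundoff. For (b), compute a Cholesky factor $C$ of $X$,
and compute its inverse $K$ by back substitution. The standard
bounds~\cite[Chapters~8 and~10]{Higham} show that the factorization succeeds if
$N^2\mathbf u/\epsilon$ is small, and that
\[
 \|C^TC-X\|=O(N^2\mathbf u),\qquad\|CK-I\|=O(N^2\mathbf u\|K\|).
\]
Hence $\|K\|^2=O(1/\epsilon)$ and $\|K^TXK-I\|=O(N^2\mathbf u/\epsilon)$.

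For (a), put
\[
 \Pi(\xi)=f(\xi)+(2M^2/\epsilon)\max\{0,-\lambda_{\min}(S(\xi))\}.
\]
The variation of $f$ on the box is at most $M^2$. So every point of the box with
$\Pi\le\opt+\epsilon$ is an acceptable answer. The function $\Pi$ is convex, with
subgradients of norm at most $G=(M/\epsilon)^{O(1)}$. Let $\xi^*$ be optimal. A
projected subgradient step with step size $h=\epsilon/(2G^2)$ satisfies
\[
 \|\xi_{i+1}-\xi^*\|^2\le\|\xi_i-\xi^*\|^2-2h(\Pi(\xi_i)-\opt)+h^2G^2
 +\mathbf u\,(M/\epsilon)^{O(1)} .
\]
The last term accounts for rounding. For semidefinite blocks it includes the error of
a backward stable symmetric eigensolver. It is at most $h^2G^2$ for some
$\mathbf u=2^{-O(p)}$. Summing over $\lceil8M/(h\epsilon)\rceil$ steps shows that the
average iterate has $\Pi\le\opt+3\epsilon/4$. It suffices to compute this average to
$O(p)$ bits.
\end{proof}

The experiments in~\cite{WSG} use \texttt{qpOASES}~\cite{qpOASES}, a parametric
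active-set method. Such a method follows the exact solution while the vectors of the
problem move along a line, and the path can have exponentially many
pieces~\cite{GJM}. However, Algorithm~\ref{alg} tolerates a perturbation of each
subproblem of inverse polynomial size. Random perturbations are known to shorten
parametric paths for LPs~\cite{KS} and for the Lasso~\cite{LS}. We use the same idea.

\begin{proposition}[Active-set oracle]\label{pr:active}
Consider a QP as in Assumption~\ref{as}(a), with $J$ variables and rows in total. An
acceptable answer is obtained by one run of the parametric active-set method, in exact
arithmetic, on a randomly perturbed, strictly convex QP with box constraints. The
expected number of active-set changes is $(J/\epsilon)^{O(1)}$.
\end{proposition}
\begin{proof}
Write the rows as $C\xi\ge d$. Introduce slacks $0\le\sigma\le J\one$ and put
$u=(\xi,\sigma)$. Let $\delta=\epsilon/(6J^3)$, and draw $\zeta$ uniformly from
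$[0,\delta]^J$. Over the box, minimize
\[
 q(u)=f(\xi)+(8J^2/\epsilon^2)\|C\xi-d-\sigma\|^2+\delta\|u\|^2+\zeta^Tu .
\]
On the box, the last two terms vary by at most $3\delta J^3=\epsilon/2$, and $f$
varies by at most $J^2$. Comparison with an optimal point shows that the minimizer has
$f(\xi)\le\opt+\epsilon/2$ and $C\xi\ge d-\frac\epsilon2\one$. It can therefore be
rounded to an acceptable answer.

Follow the minimizer of $q(u)+t\one^Tu$ from $t=\bar t$ down to $t=0$. Here
$\bar t=(J/\epsilon)^{O(1)}$ is chosen so that the path starts at the lower corner of
the box. Fix an index $i$ and one of its two bounds. Let $\hat u(t)$ be the minimizer
when $u_i$ is fixed at this bound. It does not depend on $\zeta_i$. It is piecewise
linear, and by strong convexity it is Lipschitz with constant $\sqrt J/(2\delta)$.

The $i$th partial derivative of the objective at $\hat u(t)$ thus has the form
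$h(t)+\zeta_i$. The function $h$ is piecewise linear, does not depend on $\zeta_i$, and
has total variation $(J/\epsilon)^{O(1)}$. The sign of $h(t)+\zeta_i$ decides whether
the bound is active on the true path. Given the other entries of $\zeta$, a linear
piece of $h$ takes the value $-\zeta_i$ with probability at most its variation divided
by $\delta$. Summing over all pieces and all $2J$ bounds gives the estimate.

Almost surely the changes occur one at a time. For a fixed active set, the free
variables and the multipliers form an invertible affine function of $\zeta+t\one$. Two
simultaneous changes would force this line to meet one of finitely many affine
subspaces of codimension two.
\end{proof}

Take $\epsilon$ of order $N^{-5}$, with a constant small enough to make
$\theta\le1/2$. Theorem~\ref{th:exact} then gives a counterpart for QPs of the theorem
of Kelner and Spielman. As in their algorithm, the pivots take place in auxiliary
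problems.

\begin{corollary}
With the solver of Proposition~\ref{pr:active}, the method of Theorem~\ref{th:exact}
solves every rational convex QP exactly. The expected total number of active-set
changes is $N^{O(1)}L$.
\end{corollary}

\section{A Lower Bound for Refinement by Residuals}\label{sec:lower}

Classical refinement uses the exact matrices in only a few matrix--vector products per
iteration. We show that such a scheme cannot match Theorem~\ref{th:qp}, whatever it
does with the rounded data. The proof hides a chain of the type used by
Nemirovski~\cite{Nem} below the rounding threshold.

\begin{theorem}[Exact products are necessary]\label{th:lower}
Let $0<\delta<1$, and suppose that all numbers in $[1-\delta,1+\delta]$ are rounded to
$1$. Consider a deterministic algorithm for \eqref{P} with $m=n$, $Q=0$, $c=0$ and
$l=-\one$. It knows $b$ and the rounded matrix. Apart from this, it may evaluate
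$k\le(n-3)/2$ pairs of exact products $Aa_i$ and $A^Ta_i'$. Then there is an instance
with real data of magnitude at most $2$, and with a solution of norm $1$, on which its
output $x$ has
\[
 \|Ax-b\|_\infty\ge\delta n^{-3/2}.
\]
\end{theorem}
\begin{proof}
We choose two orthonormal systems $u_0,\dots,u_k$ and $v_0,\dots,v_k$, both orthogonal
to $\one$. With $u_{k+1}=0$, put
\[
 C=\frac12\sum_{j=0}^k(u_j-u_{j+1})v_j^T,\qquad A=\one\one^T+\delta C,\qquad
 b=\frac{\delta u_0}{2\sqrt{k+1}} .
\]
Since $\|C\|\le1$, every entry of $A$ is rounded to $1$. The unit vector
$\sum_jv_j/\sqrt{k+1}$ is feasible.

Fix $u_0$ in advance. At query $i$, choose $v_{i-1}$ orthogonal to $a_1,\dots,a_i$, and
choose $u_i$ orthogonal to $a_1',\dots,a_i'$. At the end, choose $v_k$ orthogonal to
all $a_i$ and to $x$. Each choice is subject to at most $2k+2<n$ linear conditions. All
vectors chosen later are also orthogonal to the respective queries. So the answers to
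query $i$ involve only $u_0,\dots,u_i$ and $v_0,\dots,v_{i-1}$, and they can be given
at that time.

The vector $\bar u=\sum_ju_j$ satisfies $\bar u^TA=\frac\delta2v_k^T$, and thus
$\bar u^TAx=0$. Therefore
\[
 \|Ax-b\|\ge\frac{\bar u^Tb}{\|\bar u\|}=\frac{\delta}{2(k+1)}\ge\frac\delta n .\qedhere
\]
\end{proof}

Scaling rows and columns by powers of two commutes with floating-point rounding. The
theorem therefore also covers a separate factor of this kind for each variable.

Algorithm~\ref{alg} can form its data in each iteration by multiplying the original
matrices with the accumulated transformation. This takes $O(n)$ products. Suppose that
$\epsilon\le N^{-5}$ is sufficiently small and that $\delta\ge\epsilon^{O(1)}$. Then a
constant number of iterations reaches the residual $\delta^2$ on these instances. In
this range, $\Theta(n)$ exact products are both necessary and sufficient to double the
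working precision.

\section{Conclusion}\label{sec:concl}

For convex QPs, the precision of the solver inside iterative refinement need not depend
on the conditioning of the problem or on the accuracy requested. A word length
logarithmic in the dimension suffices. At smaller tolerances $\epsilon$, each call gains
all but $O(\log N+\log\log(1/\epsilon))$ of the $\log_2(1/\epsilon)$ bits that the solver
delivers. This gives exact solutions and certificates for rational LPs and convex QPs,
and arbitrary accuracy for feasible semidefinite programs with bounded variables.

Two questions remain before the method becomes a practical safeguard. One is how far the
factor $2^{31}N^4$ can be lowered. The other is whether the transformations can be kept
sparse when the input is sparse. The instances of Theorem~\ref{th:lower} are dense and do
not rule this out.

\end{document}
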